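# THE GLOBAL MINIMUM PRINCIPLE AT THE INDEX-ONE POINTS OF A DAE: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global minimum principle of Gerdts and Sager for autonomous semi-explicit differential-algebraic equations (DAEs) on a fixed time interval. The control set is arbitrary, the controls are bounded and measurable, and the boundary conditions are general equalities. The data are continuously differentiable in the states, and the DAE has index one along the optimal solution. The proof uses only the implicit function theorem, linear differential equations, and one separation in finite dimensions. Minimality of the Hamiltonian is obtained among all consistent pairs at which the algebraic Jacobian is non-singular, and their limits. These are all consistent pairs if the DAE has index one throughout. An example shows that the unrestricted minimum condition can fail if index one is assumed only along the solution.

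**Key words.** minimum principle, DAE, mixed-integer optimal control, time transformation

## 1. Introduction.

A control that selects a gear or an operating mode cannot be changed by a small amount. Necessary conditions for such controls must compare the optimal control value with distant ones. For a DAE

$$\dot x=f(x,y,u),\qquad 0=g(x,y,u),\qquad u\in\mathcal U,$$

this is done by the *global minimum principle* of Gerdts and Sager [9, Theorem 3.5]. Their proof stops the clock on a dense set of times, following Dubovitskii and Milyutin [8], and applies a local minimum principle to the resulting control problem.

Related principles for DAEs appear in [4, 12, 16]. For ordinary differential equations (ODEs), simplified proofs are based on needle variations in [6, 11], on a fixed point theorem in [2], and on penalization in [3, 10]. Closest to the present note are the proofs by piecewise constant time changes of Dmitruk and Osmolovskii [7] and Dmitruk [5].

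Our simplification rests on one observation. We insert finitely many short arcs into the optimal process and recover the time they take by compressing the *whole* process by a single factor. To first order, an inserted arc then contributes its Hamiltonian minus the *mean value* $c$ of the Hamiltonian along the solution. One separation gives

$$\text{Hamiltonian of every insertable pair }(y,u)\ \ge\ c\qquad\text{at every time.}$$

The optimal pair is itself insertable at almost every time, and a function that is bounded below by its own mean is constant almost everywhere. Thus this one inequality yields both the minimality and the constancy of the Hamiltonian.

The other ingredients are known. Inserting arcs goes back to [8], and [6, Remark 4] points out that it gives smooth dependence even for measurable controls. Separating a cone of variations is the method of McShane [14] and of Pontryagin et al. [15]. The curve in Lemma 3.2 is constructed as in Mangasarian and Fromovitz [13]. We are not aware of an earlier proof that combines them through a single compression and the mean value.

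One correction to the statement in [9] is unavoidable. There, $g'_y$ is assumed non-singular only along the solution, while minimality is asserted among *all* pairs with $g=0$. Read literally, this is false, see Example 3.4. Under the hypotheses of [9] we prove all other assertions unchanged, and we prove minimality among the pairs with non-singular $g'_y$ and their limits. If the DAE has index one at all competing pairs, this is the full printed conclusion.

Section 2 constructs the variations, Section 3 derives the principle, and Section 4 compares the argument with earlier ones.

We write $L_\infty^n$ and $W_{1,\infty}^n$ for the essentially bounded and the Lipschitz continuous functions with values in $\mathbb R^n$. Three textbook facts are used without proof.

- **(F1)** Let $X$ be a Banach space and let $F:X\times\mathbb R^k\to X$ be $C^1$ near a zero $(\xi_0,0)$, with $F'_\xi(\xi_0,0)$ bijective. Then there is a $C^1$ map $p\mapsto\xi(p)$ near $0$ with $\xi(0)=\xi_0$ and $F(\xi(p),p)=0$.
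- **(F2)** On a compact interval, the equation $\xi(\tau)=b(\tau)+\int_0^\tau A\xi$, with a bounded measurable matrix $A$ and continuous $b$, has exactly one continuous solution.
- **(F3)** For every convex cone $K\subsetneq\mathbb R^m$ there is a vector $\mu\ne0$ with $\mu^\top k\ge0$ for all $k\in K$.

## 2. Time transformation.

We study [9, Problem 3.1]. Since it is autonomous, we let time start at $0$.

**PROBLEM 2.1 (Optimal Control Problem).** *Fix $\mathcal I=[0,T]$ with $T>0$ and any non-empty set $\mathcal U\subseteq\mathbb R^{n_u}$. Minimize*

$$J(x,y,u):=\varphi(x(0),x(T))+\int_0^T f_0(x,y,u)\,dt$$

*over $x\in W_{1,\infty}^{n_x}(\mathcal I)$, $y\in L_\infty^{n_y}(\mathcal I)$, $u\in L_\infty^{n_u}(\mathcal I)$ satisfying*

$$\dot x=f(x,y,u),\qquad 0=g(x,y,u),\qquad u\in\mathcal U\qquad\text{a.e. in }\mathcal I,\tag{2.1}$$

$$\psi(x(0),x(T))=0.\tag{2.2}$$

*Here $g$ has $n_y$ components and $\psi$ has $n_\psi$ components.* ■

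A triple satisfying (2.1) is a *process*. It is *feasible* if (2.2) holds as well. A feasible process $(\hat x,\hat y,\hat u)$ is a *strong local minimum* if, for some $\varepsilon>0$, no feasible process with $\|x-\hat x\|_\infty<\varepsilon$ has smaller cost. We fix a feasible process $(\hat x,\hat y,\hat u)$ with cost $\hat J$.

**ASSUMPTION 2.2.**

(i) *The functions $\varphi,\psi$ are $C^1$. The functions $f_0,f,g$ and their partial derivatives in $x$ and $y$ are continuous in $(x,y,u)$.*

(ii) *The matrix $g'_y(\hat x(t),\hat y(t),\hat u(t))$ is invertible a.e., with essentially bounded inverse.* ■

This assumption is in force from now on. The *consistent* pairs and the *regular* pairs at a state $x$ form the sets

$$M(x):=\{(y,u)\in\mathbb R^{n_y}\times\mathcal U\mid g(x,y,u)=0\},$$

$$M_{\rm reg}(x):=\{(y,u)\in M(x)\mid \det g'_y(x,y,u)\ne0\}.$$

The points that we can insert are those of

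$$Z:=\{(t,y,u)\mid t\in\mathcal I,\ (y,u)\in M_{\rm reg}(\hat x(t))\}.$$

Take finitely many $z_i=(t_i,y_i,u_i)\in Z$, numbered so that $t_1\le\dots\le t_N$, and let $S:=T+N$. Divide $[0,S]$ into the disjoint *pauses* $P_i:=[t_i+i-1,\,t_i+i)$, $i=1,\dots,N$, and the remainder $P_0$, which has length $T$. For $s\in\mathbb R^N$ define

$$w_s:=\begin{cases}s_i&\text{on }P_i,\ i\ge1,\\ 1-(s_1+\dots+s_N)/T&\text{on }P_0,\end{cases}\qquad\quad \theta_s(\tau):=\int_0^\tau w_s .\tag{2.3}$$

Then $\theta_s(S)=T$ for every $s$. The map $\theta_0$ equals $t_i$ on $P_i$, and it translates the pieces of $P_0$ onto consecutive pieces of $\mathcal I$. The reference process with pauses is

$$\tilde x:=\hat x\circ\theta_0,\qquad(\tilde y,\tilde u):=\begin{cases}(y_i,u_i)&\text{on }P_i,\ i\ge1,\\(\hat y,\hat u)\circ\theta_0&\text{on }P_0.\end{cases}$$

We keep $\tilde u$ fixed. For parameters $(a,s)\in\mathbb R^{n_x}\times\mathbb R^N$ we consider the equations

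$$x(\tau)-\hat x(0)-a-\int_0^\tau w_s\,f(x,y,\tilde u)=0,\qquad g(x,y,\tilde u)=0\tag{2.4}$$

for $(x,y)$ in $X:=C([0,S],\mathbb R^{n_x})\times L_\infty^{n_y}([0,S])$. At $(a,s)=0$ they are solved by $(\tilde x,\tilde y)$.

**LEMMA 2.3.** *For $(a,s)$ near $0$, system (2.4) has a solution $(x,y)\in X$ that is a $C^1$ function of $(a,s)$ and equals $(\tilde x,\tilde y)$ at $0$. If all $s_i>0$, then $(x,y,\tilde u)\circ\theta_s^{-1}$ is a process. Its state tends uniformly to $\hat x$ as $(a,s)\to0$.*

*Proof.* The left-hand sides of (2.4) define a $C^1$ map $X\times\mathbb R^{n_x+N}\to X$. Indeed, $w_s$ is affine in $s$, $\tilde u$ is essentially bounded, and the derivatives of $f,g$ in $(x,y)$ are uniformly continuous on bounded sets. The derivative of this map in $(x,y)$ at $(\tilde x,\tilde y,0)$ is

$$(\xi,\eta)\longmapsto\Big(\xi-\int_0^{\,\cdot}w_0\,(f'_x\xi+f'_y\eta),\ \ g'_x\xi+g'_y\eta\Big).$$

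The matrix $g'_y$ has an essentially bounded inverse, on $P_0$ by Assumption 2.2 and on the pauses because $z_i\in Z$. Given an image, we can therefore eliminate $\eta$ by means of the second component, and (F2) then determines $\xi$ uniquely. So the derivative is bijective and (F1) applies.

If the $s_i$ are small and positive, $\theta_s$ is an increasing piecewise linear bijection of $[0,S]$ onto $\mathcal I$. The substitution $t=\theta_s(\tau)$ turns (2.4) into (2.1). Finally,

$$\|x\circ\theta_s^{-1}-\hat x\|_\infty\le\|x-\tilde x\|_\infty+\|\hat x\circ\theta_0-\hat x\circ\theta_s\|_\infty\longrightarrow0.\qquad∎$$

With this solution $(x,y)$ we set

$$\Phi(a,s):=\begin{pmatrix}\varphi(x(0),x(S))+\int_0^S w_s\,f_0(x,y,\tilde u)\,d\tau-\hat J\\[2pt] \psi(x(0),x(S))\end{pmatrix}\in\mathbb R^{1+n_\psi}.$$

The map $\Phi$ is $C^1$ near $0$, and $\Phi(0)=0$. If all $s_i>0$, then $\Phi(a,s)$ is the value of $(J-\hat J,\psi)$ at the process of Lemma 2.3.

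## 3. Necessary conditions.

The Hamiltonian is

$$\mathcal H(x,y,u,\lambda_f,\lambda_g,\ell_0):=\ell_0f_0(x,y,u)+\lambda_f^\top f(x,y,u)+\lambda_g^\top g(x,y,u),$$

and $[t]$ abbreviates the argument $(\hat x(t),\hat y(t),\hat u(t),\lambda_f(t),\lambda_g(t),\ell_0)$.

Let $\mu=(\ell_0,\sigma)\in\mathbb R^{1+n_\psi}$ be arbitrary for now, and put $\kappa:=\ell_0\varphi+\sigma^\top\psi$. Derivatives of $\kappa,\varphi,\psi$ are taken at $(\hat x(0),\hat x(T))$. Consider the adjoint system

$$\dot\lambda_f^\top=-\mathcal H'_x[t],\qquad 0=\mathcal H'_y[t],\qquad\lambda_f(T)^\top=\kappa'_{x_f}.\tag{3.1}$$

The second equation says $\lambda_g^\top=-(\ell_0f'_{0,y}+\lambda_f^\top f'_y)(g'_y)^{-1}$. This turns the first into a linear ODE with bounded coefficients. By (F2), with time reversed, (3.1) has a unique solution $(\lambda_f,\lambda_g)\in W_{1,\infty}^{n_x}\times L_\infty^{n_y}$, and this solution is linear in $\mu$. Define

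$$h(t,y,u):=\ell_0f_0(\hat x(t),y,u)+\lambda_f(t)^\top f(\hat x(t),y,u),\qquad c:=\frac1T\int_0^T\mathcal H[t]\,dt.$$

For $(y,u)\in M(\hat x(t))$, the number $h(t,y,u)$ is the value of the Hamiltonian.

All these quantities are linear in $\mu$. Hence there are a matrix $B$ and vectors $d(z)$, $z\in Z$, independent of $\mu$, with

$$\mu^\top B=\kappa'_{x_0}+\lambda_f(0)^\top,\qquad\mu^\top d(z)=h(z)-c\qquad\text{for all }\mu.\tag{3.2}$$

**LEMMA 3.1.** *For any $z_1,\dots,z_N\in Z$, the map $\Phi$ of Section 2 satisfies*

$$\Phi'(0)(a,s)=Ba+\sum_{i=1}^N s_i\,d(z_i).$$

*Proof.* Fix $\mu$. Let $\tilde\lambda_f:=\lambda_f\circ\theta_0$. Let $\tilde\lambda_g:=\lambda_g\circ\theta_0$ on $P_0$ and $\tilde\lambda_g:=0$ on the pauses. The solution of (2.4) satisfies $\dot x=w_sf$ and $g=0$, so integration by parts gives

$$\begin{aligned}\mu^\top\Phi(a,s)+\ell_0\hat J={}&\kappa(x(0),x(S))+\lambda_f(0)^\top x(0)-\lambda_f(T)^\top x(S)\\&+\int_0^S\Big(w_s\,\mathcal H(x,y,\tilde u,\tilde\lambda_f,\tilde\lambda_g,\ell_0)+\dot{\tilde\lambda}_f^\top x\Big)\,d\tau.\end{aligned}$$

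Differentiate at $0$ in the direction $(a,s)$, and let $(\xi,\eta)$ be the corresponding derivative of $(x,y)$. Since $\xi(0)=a$, we obtain

$$\begin{aligned}\mu^\top\Phi'(0)(a,s)={}&\mu^\top Ba+\big(\kappa'_{x_f}-\lambda_f(T)^\top\big)\xi(S)\\&+\int_0^S\Big(\big(w_0\mathcal H'_x+\dot{\tilde\lambda}_f^\top\big)\xi+w_0\mathcal H'_y\,\eta\Big)\,d\tau+\int_0^S(w_s-w_0)\,\mathcal H\,d\tau,\end{aligned}$$

where $\mathcal H$ and its derivatives are evaluated along the functions with tildes.

The term with $\xi(S)$ vanishes by (3.1). The first integrand vanishes on $P_0$ by (3.1). It also vanishes on the pauses, where $w_0=0$ and $\tilde\lambda_f$ is constant. By (2.3), the last integral equals

$$\sum_i s_i\,h(z_i)-\frac{\sum_i s_i}{T}\int_0^T\mathcal H[t]\,dt=\sum_i s_i\,\mu^\top d(z_i).$$

As $\mu$ was arbitrary, the claim follows. ∎

Let $e:=(1,0,\dots,0)^\top\in\mathbb R^{1+n_\psi}$. We collect all first-order variations in the convex cone

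$$K:=\Big\{re+Ba+\sum_{i=1}^Ns_i\,d(z_i)\ \Big|\ r\ge0,\ a\in\mathbb R^{n_x},\ N\ge0,\ s_i\ge0,\ z_i\in Z\Big\}.$$

**LEMMA 3.2.** *If $(\hat x,\hat y,\hat u)$ is a strong local minimum, then $K\ne\mathbb R^{1+n_\psi}$.*

*Proof.* Suppose $K=\mathbb R^{1+n_\psi}$. Finitely many points $z_1,\dots,z_N$ suffice to represent the coordinate unit vectors and their negatives. Form $\Phi$ with these points and let

$$\Psi(r,a,s):=re+\Phi(a,s).$$

By Lemma 3.1, $\Psi'(0)$ maps the cone $Q:=\{(r,a,s)\mid r\ge0,\ s\ge0\}$ onto $\mathbb R^{1+n_\psi}$. In particular, $\Psi'(0)$ has a linear right inverse $R$.

Let $q:=(1,0,(1,\dots,1))$ and choose $p\in Q$ with $\Psi'(0)p=-\Psi'(0)q$. Then $v:=p+q$ lies in the kernel of $\Psi'(0)$, and its components $r,s_1,\dots,s_N$ are at least $1$. By (F1), the equation

$$\Psi(\delta v+Rb)=0$$

has a $C^1$ solution $b(\delta)$ near $\delta=0$ with $b(0)=0$. Differentiation gives $b'(0)=-\Psi'(0)v=0$.

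For small $\delta>0$ we have thus found $(r,a,s)=\delta v+o(\delta)$ with $r>0$, all $s_i>0$, and $\Phi(a,s)=-re$. The process of Lemma 2.3 is then feasible and has cost $\hat J-r<\hat J$. Its state tends uniformly to $\hat x$ as $\delta\to0$. This contradicts strong local minimality. ∎

At a strong local minimum, (F3) now supplies $\mu=(\ell_0,\sigma)\ne0$ with $\mu^\top k\ge0$ on $K$. Taking $k=e$, $k=\pm Ba$, and $k=d(z)$, and using (3.2), we get

$$\ell_0\ge0,\qquad\lambda_f(0)^\top=-\kappa'_{x_0},\qquad h(z)\ge c\quad\text{for all }z\in Z.\tag{3.3}$$

By Assumption 2.2, $(t,\hat y(t),\hat u(t))\in Z$ for almost every $t$. Hence $\mathcal H[t]-c\ge0$ almost everywhere. This function has integral zero by the definition of $c$, so

$$\mathcal H[t]=c\qquad\text{a.e. in }\mathcal I.\tag{3.4}$$

The inequality $h\ge c$ extends to the closure of $Z$ by continuity. Relations (3.1), (3.3), and (3.4) therefore establish the following theorem.

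**THEOREM 3.3 (Global Minimum Principle).** *Let $(\hat x,\hat y,\hat u)$ be a strong local minimum of Problem 2.1 for which Assumption 2.2 holds. Then there are $\ell_0\in\mathbb R$, $\sigma\in\mathbb R^{n_\psi}$, $\lambda_f\in W_{1,\infty}^{n_x}(\mathcal I)$, and $\lambda_g\in L_\infty^{n_y}(\mathcal I)$ with these properties.*

(a) Non-triviality: *$\ell_0\ge0$ and $(\ell_0,\sigma)\ne0$.*

(b) Adjoint equations: *$\dot\lambda_f(t)^\top=-\mathcal H'_x[t]$ and $\mathcal H'_y[t]=0$ a.e. in $\mathcal I$.*

(c) Transversality:

$$\lambda_f(0)^\top=-(\ell_0\varphi'_{x_0}+\sigma^\top\psi'_{x_0}),\qquad\lambda_f(T)^\top=\ell_0\varphi'_{x_f}+\sigma^\top\psi'_{x_f}.$$

(d) Minimum condition: *For almost every $t$, the inequality*

$$\mathcal H[t]\le\mathcal H(\hat x(t),y,u,\lambda_f(t),\lambda_g(t),\ell_0)$$

*holds for all $(y,u)\in M(\hat x(t))\cap\overline{M_{\rm reg}(\hat x(t))}$. In particular, it holds on all of $M(\hat x(t))$ if $g'_y$ is non-singular on that set or on a dense subset of it.*

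(e) Constancy: *$\mathcal H[t]$ equals a constant a.e. in $\mathcal I$.* ■

The hypotheses do not allow the set in (d) to be replaced by $M(\hat x(t))$ in general.

**EXAMPLE 3.4.** *Minimize $-x(1)$ subject to*

$$\dot x=u,\qquad 0=(1-u)\,y+u\,x,\qquad u\in\{0,1\},\qquad x(0)=0.$$

Multiplying the algebraic equation by $u$ gives $ux=0$, so $\frac{d}{dt}x^2=0$. Hence $x=0$, then $u=0$, and then $y=0$. This is the only feasible process, so it is optimal. The data are polynomials and $g'_y=1$ along the solution. Thus all hypotheses of [9, Theorem 3.5] hold.

Conditions (b) and (c) force $\lambda_g=0$, $\lambda_f=-\ell_0$, and $\sigma=\ell_0$. Any non-zero set of multipliers with $\ell_0\ge0$ therefore has $\ell_0>0$. The pair $(y,u)=(0,1)$ belongs to $M(\hat x(t))$ for every $t$, and its Hamiltonian is

$$-\ell_0<0=\mathcal H[t].$$

So the minimum condition fails at this pair, at which $g'_y=0$. ■

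**REMARK 3.5.** The argument in [9] also needs regularity of the competing pairs, because it applies an index-one local principle to a process into which these pairs have been inserted. In Example 3.6 and Problems 4.1 and 5.1 of [9], $g'_y$ is non-singular everywhere, so $M=M_{\rm reg}$. Restricting the minimum condition to the closure of the regular points is familiar from the theory of mixed constraints, see [1]. ■

## 4. On the relation to earlier proofs.

The table lists steps of the known approaches that the proof above does without.

| Approach | Steps not needed here |
|---|---|
| Dense time change [9] | Infinitely many pauses; a quoted local minimum principle for DAEs, extended to data measurable in time |
| Piecewise constant time change [5, 7] | Time as an extra state; a separate speed for each piece of the solution; multipliers for each auxiliary problem, merged by compactness; in [5], functionals on $L_\infty$ |
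| Needles with a multiplier rule [6, 11] | Extension to needles of negative width; merging the multipliers of all packets; in [6], restriction to piecewise continuous controls |
| Topological arguments [2, 15] | A result of Brouwer or Schauder type |
| Penalization [3, 10] | Optimality conditions for a sequence of auxiliary problems, followed by a limit passage |

Several of these works also treat state or inequality constraints, which Problem 2.1 does not contain. Those written for ODEs would in turn need an additional step to eliminate $y$ along a measurable control.

The savings have three sources. First, the parameters enter (2.4) affinely while the control stays fixed. One application of the implicit function theorem therefore solves the algebraic and the differential equation together and gives smooth dependence, without Lebesgue points. Second, the vector $d(z)$ does not depend on the other inserted points. All variations thus lie in one finite-dimensional cone, and the multiplier is chosen once. Third, the mean value in (3.3) makes local variations of the speed unnecessary and gives (d) and (e) together.

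## 5. Summary.

Inserting finitely many arcs and compressing the solution uniformly reduces the minimum and constancy conditions to one inequality: at regular pairs, the Hamiltonian is never below its mean along the solution. Under the hypotheses of Gerdts and Sager, this proves their principle with the minimum taken over the regular pairs and their consistent limits. For DAEs of index one throughout, that is their complete statement. At other consistent pairs the minimum condition can fail.
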